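# A Short Proof of the Hessian Generalization Bound for Learning Invariant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-based generalization bounds are often used to justify sharpness regularization. Zhang, Zhang, Liu, and Ré state such a bound for losses averaged over label-invariant transformations. Their proof combines Gaussian perturbations, a PAC-Bayes theorem, uniform concentration of Hessian matrices, and an optimized covariance. In this paper, we prove the bound in under a page from one-variable calculus and Markov's inequality. We integrate an exponential moment over the weight space, and then restrict the integral to a shrunken copy of that space. The resulting inequality is stronger than the original: the Hessian term can be deleted, and the remainder improves from order $n^{-3/4}$ to order $(\log n)/n$, with explicit constants. As in the original proof, the remainder of the uniform bound depends on the number of parameters. We show that this dependence is unavoidable, and that our coefficient of $n^{-3/4}$ has the optimal order in the dimension.

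## 1 Introduction

The curvature of the loss surface is a recurring theme in the study of generalization. A line of work bounds the test loss of a neural network by its training loss plus a quantity computed from the Hessian [3, 2, 1]. The latest of these results, due to Zhang, Zhang, Liu, and Ré [1], concerns tasks whose labels are preserved by a group $\mathcal G$ of input transformations.

To state it, let $L_{\mathcal G}$ and $\hat L_{\mathcal G}$ be the test and training losses averaged over $\mathcal G$, and let $\mathcal H\ge 0$ be their Hessian measure (see Section 2.1). Suppose that the loss lies in $[0,C]$ and has a Lipschitz Hessian. Theorem 4.1 of [1] asserts that, for weights $W$ in the weight space and small $\epsilon,\delta>0$, with probability at least $1-\delta$ over $n$ samples,

$$
L_{\mathcal G}(f_W)\le(1+\epsilon)\hat L_{\mathcal G}(f_W)+(1+\epsilon)\sqrt{\frac{C\mathcal H}{n}}+O\big(n^{-3/4}\log(\delta^{-1})\big).\tag{1}
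$$

The proofs of (1) and of its predecessors share one plan. They perturb $W$ by Gaussian noise, apply a PAC-Bayes theorem, and remove the noise by a second-order expansion. This leaves a difference between empirical and population Hessians, which [1] controls by a covering argument and the matrix Bernstein inequality. The noise covariance is then tuned to produce the square root.

We observe that these steps can all be avoided. Because of the factor $1+\epsilon$, the error at a single weight vector is already of order $1/n$. Passing to all weight vectors costs one volume ratio, which contributes a logarithm. The total fits inside the remainder of (1).

This paper has three contributions: i) A self-contained proof of (1), both for a fixed $W$ and uniformly in $W$. ii) A stronger, explicit inequality with no Hessian term. iii) Examples showing that the dimension dependence and the conditions on the weight space, which we share with the original proof, cannot be dropped. Appendix A.1 contains the entire proof, and it does not use the examples.

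## 2 Our Approach

We first fix the notation and the meaning of (1). We then outline the argument.

### 2.1 Problem Setup

Let $f_W$ be a model with weights $W\in\mathcal W\subseteq\mathbb R^d$. Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent samples from a distribution $\mathcal D$, and let $g$ be an independent random element of $\mathcal G$. All losses are assumed jointly measurable. Define

$$
h_W(x,y)=\mathbb E_g\big[\ell(f_W(gx),y)\big],\qquad
L_{\mathcal G}(f_W)=\mathbb E_{\mathcal D}\big[h_W(x,y)\big],\qquad
\hat L_{\mathcal G}(f_W)=\frac1n\sum_{i=1}^n h_W(x_i,y_i).
$$

The Hessian measure in (1) is

$$
\mathcal H=\sup_{W\in\mathcal W}\ \sup_{g\in\mathcal G}\ W^\top\,\mathbb E_{\mathcal D}\big[\nabla_+^2\ell(f_W(gx),y)\big]\,W,
$$

where $\nabla_+^2$ is the positive semidefinite part of the Hessian in $W$. We use only that $\mathcal H\ge0$.

The hypotheses of [1], imposed on a set $S$ of weights, are the following. Each is required for all data points $(x,y)$ and all $g\in\mathcal G$.

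- **(A1)** $0\le \ell(f_W(gx),y)\le C$ for all $W\in S$.
- **(A2)** The map $W\mapsto\ell(f_W(gx),y)$ is twice differentiable at each point of $S$, and its Hessian is $M$-Lipschitz on $S$ in operator norm.

The Frobenius-norm condition used in [1] implies (A2) with the same constant.

**The quantifier on $W$.** As printed, the theorem fixes $W$ before the sample is drawn. To cover trained weights, one needs a single event on which (1) holds for all $W$. The uniform convergence step in [1, Appendix A.1.2] takes the weights in a Euclidean ball $S$ on which the Hessian is Lipschitz. We prove both versions, and in the uniform one we allow any bounded convex set $S$.

**The implied constant.** The $O(\cdot)$ in (1) displays the dependence on $n$ and $\delta$ only. In [1], its constant depends on $\epsilon$, $C$, the smoothness of the loss, the size of the weight space, and the dimension. In particular, equation (12) there and the constant $C_2$ each carry a factor $\sqrt d$.

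### 2.2 Shrinking the Weight Space

Consider the excess

$$
F(W)=L_{\mathcal G}(f_W)-(1+\epsilon)\hat L_{\mathcal G}(f_W).
$$

For $\lambda=\epsilon/(2C)$, the variable $e^{\lambda nF(W)}$ has mean at most one. Its average over $S$ is therefore at most $1/\delta$ with probability at least $1-\delta$.

Now shrink $S$ toward any of its points $W$ by a factor $t$. The shrunken set occupies at least a $t^d$ fraction of $S$, and on it $F$ stays within $O(t)$ of $F(W)$. A single large value $F(W)$ would thus make the average too large.

## 3 Generalization Guarantees for Invariant Functions

We now state the inequality that this argument gives.

**Theorem 3.1.** *Let $n\ge1$, $\epsilon\in(0,1]$, and $\delta\in(0,1)$.*

*(a) Suppose (A1) holds on an arbitrary set $\mathcal W$. For each $W\in\mathcal W$, with probability at least $1-\delta$,*

$$
L_{\mathcal G}(f_W)\le(1+\epsilon)\hat L_{\mathcal G}(f_W)+\frac{2C}{\epsilon n}\log\frac1\delta.\tag{2}
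$$

*(b) Suppose (A1) and (A2) hold on a convex set $S\supseteq\mathcal W$ of diameter at most $R<\infty$, and put $K=9C+MR^3$. For each $t\in(0,1]$, with probability at least $1-\delta$, simultaneously for all $W\in S$,*

$$
L_{\mathcal G}(f_W)\le(1+\epsilon)\hat L_{\mathcal G}(f_W)+3Kt+\frac{2C}{\epsilon n}\Big(d\log\frac1t+\log\frac1\delta\Big).\tag{3}
$$

*Consequently, for $\delta\le1/e$, inequality (1) holds in both settings, even with its Hessian term deleted.*

The proof is in Appendix A.1. Taking $t=1/n$ gives a remainder of order $(d\log n+\log\delta^{-1})/n$. Taking $t=\min(1,d/n)$ gives a remainder of at most

$$
\Big(3K+\frac{8C}{\epsilon}\Big)\Big(\frac dn\Big)^{3/4}+\frac{2C}{\epsilon n}\log\frac1\delta.\tag{4}
$$

An unbounded weight space, such as all of $\mathbb R^d$, costs only a logarithm of the weight norm.

**Corollary 3.2.** *Suppose (A1) and (A2) hold on a convex set $S$, and let $n,\epsilon,\delta$ be as above. With probability at least $1-\delta$, every $W\in S$ satisfies*

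$$
L_{\mathcal G}(f_W)\le(1+\epsilon)\hat L_{\mathcal G}(f_W)+\frac{27C+24M}{n}+\frac{2C}{\epsilon n}\Big(d\log(nk^3)+\log\frac{2k^2}{\delta}\Big),
$$

*where $k=\max(1,\lceil\|W\|\rceil)$.*

One might hope that keeping the Hessian term would remove the dimension from the uniform bound, or remove the conditions on $S$. The next result rules out both.

**Proposition 3.3.** *The following examples exist with $C=1$ and the trivial group.*

*(a) For every $n\ge 1$, there is a problem on the unit ball of $\mathbb R^{8n}$ that satisfies (A1) and (A2) with $M=3072$ and has $\mathcal H=0$. With probability greater than $1/2$, some $W$ in the ball has training loss $1/2$ and test loss $3/4$.*

*(b) There are two problems with $d=1$ that satisfy (A1) and (A2) on $\mathcal W$ and have $\mathcal H<\infty$. In one, $\mathcal W=\mathbb R$. In the other, $\mathcal W$ is bounded but not convex. In both, for every $n$, almost surely some $W\in\mathcal W$ has training loss $0$ and test loss $1/2$.*

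Fix $\epsilon\le1/4$ and $\delta\le1/e$. By part (a), any valid remainder in the uniform version of (1) must be at least $1/8$ when $n=d/8$. A coefficient of $n^{-3/4}$ that is valid for all $n$ must therefore be $\Omega(d^{3/4})$, which matches (4). By part (b), the uniform version of (1) is false if either boundedness or convexity of $S$ is simply omitted. Both hold for the ball used in [1].

The corollary and the proposition are proved in Appendix A.2.

## 4 Related Work

**Hessian-based generalization bounds.** The closest earlier proofs are those of Ju, Li, and Zhang [3] for a layerwise Hessian distance, of Zhang, Li, and Ju [2] for the Hessian trace, and of [1] itself. They follow the plan described in the introduction, and we know of no other published proof of (1). Lemire Paquin, Chaib-Draa, and Giguère [4] obtain different curvature bounds by combining PAC-Bayes with the Rademacher complexity of a class of Jensen gaps.

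**Relative deviations and exponential moments.** Fast rates in the presence of a factor $1+\epsilon$ are classical. Haussler [5] derives them from covering numbers, and Portier [6] gives a recent treatment for VC-subgraph classes. We claim no novelty for the rate $d(\log n)/n$. Our first step is the calculation behind the multiplicative Chernoff bound. Integrating it against a fixed measure is the usual opening of a PAC-Bayes proof [7, 8], which van Erven [9] presents as a continuous union bound.

**Volume and interpolation arguments.** The shrunken copy comes from Blum and Kalai's analysis of universal portfolios [10]. Hazan, Agarwal, and Kale [11] use it for exp-concave losses on general convex sets. In those works, concavity controls the function on the copy. We use instead an interpolation estimate of the kind due to Landau [12]. The two fit together because only the variation along chords is needed, so we require neither a net nor a bound on the norm of the gradient. Our contribution is to notice that these elementary tools suffice for (1).

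**Lower bounds for uniform convergence.** Proposition 3.3(a) adapts Feldman's smooth construction [13], which builds on Shalev-Shwartz, Shamir, Srebro, and Sridharan [14]. We use cubic pieces to make the Hessian Lipschitz, and reverse the sign to make $\mathcal H$ vanish. Part (b) is a standard shattering argument.

## 5 Conclusion

We have derived the generalization bound of [1] from a scalar exponential moment, a slope estimate, and a volume ratio. The proof shows that the inequality holds for reasons unrelated to the size of $\mathcal H$. This does not contradict the reported empirical correlation between Hessian measures and generalization, but it leaves two questions. First, which structural assumptions on a network exclude Proposition 3.3(a) and yield a Hessian bound with a dimension-free remainder? Second, can averaging over $\mathcal G$ replace $d$ by a smaller effective dimension in arithmetic and graph tasks?

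## A Omitted Materials from Section 3

### A.1 Complete Proof of Theorem 3.1

Recall that $F(W)=L_{\mathcal G}(f_W)-(1+\epsilon)\hat L_{\mathcal G}(f_W)$ and $\lambda=\epsilon/(2C)$.

**Step 1: One weight vector.** For $0\le u\le\epsilon$, we have $e^{-u}\le\frac1{1+u}\le1-\frac u{1+\epsilon}$. By (A1), we may take $u=(1+\epsilon)\lambda h_W(x,y)$. Taking expectations gives

$$
\mathbb E_{\mathcal D}\big[e^{-(1+\epsilon)\lambda h_W(x,y)}\big]\le1-\lambda L_{\mathcal G}(f_W)\le e^{-\lambda L_{\mathcal G}(f_W)}.
$$

Multiplying over the $n$ independent samples, we obtain

$$
\mathbb E\big[e^{\lambda nF(W)}\big]\le1.\tag{5}
$$

Markov's inequality now proves part (a).

**Step 2: One segment.** Fix $V,W\in S$, a data point $(x,y)$, and $g\in\mathcal G$. For $s\in[0,1]$, let

$$
\phi(s)=\ell\big(f_{(1-s)W+sV}(gx),y\big)\in[0,C].
$$

Taylor's theorem at $1/2$ and the mean value theorem give $a,b,c\in[0,1]$ with

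$$
\Big|\frac{\phi''(a)+\phi''(b)}2\Big|=4\,\big|\phi(0)-2\phi(\tfrac12)+\phi(1)\big|\le8C,\qquad
|\phi'(c)|=|\phi(1)-\phi(0)|\le C.
$$

By (A2), any two values of $\phi''$ differ by at most $MR^3$. Hence $|\phi''|\le8C+MR^3$ on $[0,1]$, and so $|\phi'|\le 9C+MR^3=K$. Thus $|\phi(t)-\phi(0)|\le Kt$. The test and training losses are averages of such functions, and $2+\epsilon\le3$, so

$$
F\big((1-t)W+tV\big)\ge F(W)-3Kt.\tag{6}
$$

**Step 3: All weight vectors.** Let $\mu$ be the uniform probability measure on $S$, with volume taken in the affine hull of $S$. By (5), Tonelli's theorem, and Markov's inequality, with probability at least $1-\delta$,

$$
\int_S e^{\lambda nF}\,d\mu\le\frac1\delta.
$$

Fix a sample for which this holds, and let $W\in S$ be arbitrary. The set $S_W=(1-t)W+tS$ lies in $S$ by convexity, and $\mu(S_W)=t^{\dim S}\ge t^d$. By (6),

$$
\frac1\delta\ \ge\ \int_{S_W}e^{\lambda nF}\,d\mu\ \ge\ t^d\,e^{\lambda n(F(W)-3Kt)}.
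$$

Taking logarithms proves part (b).

Finally, put $t=\min(1,d/n)$ in (3). Since $t\le(d/n)^{3/4}$ and $\log(1/t)\le4(n/d)^{1/4}$, the remainder is at most (4). For $\delta\le1/e$, both (4) and the remainder in (2) are $O(n^{-3/4}\log\delta^{-1})$. Adding the nonnegative term $(1+\epsilon)\sqrt{C\mathcal H/n}$ gives (1). ∎

### A.2 Unbounded Weights and Lower Bounds

#### A.2.1 Proof of Corollary 3.2

For each integer $k\ge1$ such that $S_k=\{W\in S:\|W\|\le k\}$ is nonempty, apply Theorem 3.1(b) to $S_k$. Use $R=2k$, $t=1/(nk^3)$, and failure probability $\delta/(2k^2)$. Then $3Kt\le(27C+24M)/n$, and the failure probabilities sum to less than $\delta$. ∎

#### A.2.2 Proof of Proposition 3.3

In each example, the input $x$ is a family of independent fair bits, and the label is constant. We specify a model $f_W(x)\in[0,1]$ and take $\ell(a,y)=a$.

*Part (a).* Let $d=8n$. Choose a maximal set $U\subseteq\{\pm d^{-1/2}\}^d$ whose distinct elements have inner product at most $1/2$. By Hoeffding's inequality, each $u\in U$ has inner product greater than $1/2$ with at most an $e^{-d/8}$ fraction of this cube. Maximality therefore gives $|U|\ge e^{d/8}=e^n$.

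Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ near the unit ball, and zero for $\|W\|\ge1.01$. For $x\in\{0,1\}^U$, define

$$
f_W(x)=1-\frac{\chi(W)}2\sum_{u\in U}x_u\,\big(8\langle u,W\rangle-7\big)_+^3.
$$

If $\|W\|\le1.01$ and $u,v\in U$ are distinct, then $\langle u+v,W\rangle\le1.01\sqrt3<7/4$. At most one summand is therefore nonzero at such a $W$, and it is at most $1.08^3<2$. Hence $f_W(x)\in[0,1]$ for all $W\in\mathbb R^d$.

On the unit ball, the Hessian is

$$
-192\sum_{u\in U}x_u\,\big(8\langle u,W\rangle-7\big)_+\,uu^\top.
$$

It is negative semidefinite, so $\mathcal H=0$. Each term is $1536$-Lipschitz, and at most two terms contribute to the difference between two points. Thus (A2) holds with $M=3072$.

At $W=u\in U$, the loss is $1-x_u/2$, so the test loss is $3/4$. The training loss is $1/2$ whenever the bit indexed by $u$ equals $1$ in all $n$ samples. The probability that no $u$ has this property is

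$$
(1-2^{-n})^{|U|}\le\exp\big(-(e/2)^n\big)<\frac12.
$$

*Part (b).* Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(1/2,2)$, and equal to $1$ near $1$. Let $x=(x_k)_{k\ge0}$.

For the first example, take

$$
\mathcal W=\mathbb R,\qquad f_W(x)=\sum_{k\ge0}x_k\,\psi(4^{-k}W).
$$

The summands have disjoint supports, so (A1) holds. The third derivative in $W$ is bounded by $\|\psi'''\|_\infty$, which gives (A2). Also $\mathcal H\le4\|\psi''\|_\infty$.

For the second example, take

$$
\mathcal W=\{4^{-k}:k\ge0\},\qquad f_W(x)=\sum_{k\ge0}x_k\,\psi(4^kW).
$$

This function lies in $[0,1]$, is smooth on $(0,\infty)$, and is constant near each point of $\mathcal W$. Hence (A1) and (A2) hold on $\mathcal W$, with $M=\mathcal H=0$.

In both examples, for every $k$ there is a weight in $\mathcal W$ at which the loss equals the bit $x_k$. Almost surely, some bit is zero in all $n$ samples. The corresponding weight has training loss $0$ and test loss $1/2$. ∎
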